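\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\C}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\KS}{\widetilde{\mathcal S}_{-1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\erf}{erf}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Pn}[Tm]{Proposition}
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Cy}[Tm]{Corollary}
\newtheorem{Dn}[Tm]{Definition}
\theoremstyle{definition}
\newtheorem{Rk}[Tm]{Remark}
\numberwithin{equation}{section}

\title[Closed formulas in the non-commutative Wick calculus]
{Closed formulas in the non-commutative Wick calculus and applications to linear systems}
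\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{non-commutative stochastic distributions, time-ordered exponential, realization, generalized polynomial identity}
\subjclass{Primary: 60H40, 16R50, 93B15. Secondary: 34A05, 46H30, 47A68}

\begin{document}

\begin{abstract}
We say that a non-commutative stochastic distribution has finite depth if it is obtained from the noise variables by finitely many rounds of Wick products and power series, with arbitrary sums, integrals and limits between the rounds. For an integrable first order input $u$ on which some continuous linear functional is positive, we prove that the terminal state of the system $X'=X\otimes u$, $X(0)=1$, has finite depth if and only if the direction of $u$ is piecewise constant. In particular, the time-ordered exponential of the free white noise has no closed formula in this sense. The same holds for the solutions of the generic three-term Lyapunov equation, of a cubic equation, and of the generic Wiener--Hopf equation. We deduce that, for an integrable scalar function $u$, the equation $x'=x(a+u(t)b)$, $x(0)=1$, is solvable for all $a,b$ in every complete complex continuous inverse algebra if and only if $u$ is a step function.
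\end{abstract}

\maketitle

\section{Introduction}

In this paper we study which linear systems with non-commuting random coefficients can be solved by a formula. Much of the usefulness of white noise analysis comes from explicit solutions, written as Wick exponentials, Wick inverses, or integrals of these; see \cite{HOUZ}. Alpay and Salomon \cite{AS} constructed an algebra $\KS$ of non-commutative stochastic distributions in which all these operations are still available, and proposed it as a setting for linear system theory. It is natural to ask whether they still suffice to solve the basic equations of that theory. We show that they do not, and for time-varying systems with a drift we find all the exceptions.

The introduction has three parts. We first recall the algebra $\KS$, then define what we mean by a closed formula, and finally state the results and compare them with earlier work.

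\subsection{The non-commutative Kondratiev space}
Let $\widetilde\ell$ be the free monoid on the letters $z_1,z_2,\ldots$. For a word $\alpha=z_{i_1}\cdots z_{i_n}$ put $|\alpha|=n$ and $(2\mathbb N)^\alpha=(2i_1)\cdots(2i_n)$. Let $\cF$ be the algebra of all formal series $f=\sum_{\alpha\in\widetilde\ell}f_\alpha\alpha$ with complex coefficients, with the topology of coefficientwise convergence. Its product is the Wick product $f\otimes g$, which we write $fg$. The constant term $E[f]$ is the generalized expectation of $f$. The series with
\[
\|f\|_p^2=\sum_{\alpha\in\widetilde\ell}|f_\alpha|^2(2\mathbb N)^{-\alpha p}<\infty
\]
form a Hilbert space $\Gamma(\cH_{-p})$, whose first order elements $\sum_m c_mz_m$ form the subspace $\cH_{-p}$. By definition, $\KS=\bigcup_p\Gamma(\cH_{-p})$. According to \cite[Theorem 4.1]{AS}, the number $B_2^2=\sum_\alpha(2\mathbb N)^{-2\alpha}$ is finite, and the V\aa ge inequalities
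\begin{equation}\label{vage}
\|fg\|_{p+2}\le B_2\|f\|_p\|g\|_{p+2},\qquad
\|gf\|_{p+2}\le B_2\|f\|_p\|g\|_{p+2}
\end{equation}
hold. Hence, for a Bochner integrable $u:[0,T]\to\cH_{-p}$, the linear system
\begin{equation}\label{system}
X(t)=1+\int_0^tX(s)u(s)\,ds
\end{equation}
has a unique continuous solution in $\Gamma(\cH_{-p-2})$. It is the series of Chen and Fliess \cite{Chen,Fliess}, also called the time-ordered exponential:
\begin{equation}\label{chen}
X(t)=\sum_{n=0}^\infty\ \int_{0<s_1<\cdots<s_n<t}u(s_1)\cdots u(s_n)\,ds_1\cdots ds_n .
\end{equation}
If the letters commuted, this would be $\exp\int_0^tu(s)\,ds$.

\subsection{Closed formulas}
We allow all scalar functions, and all linear operations, finite or not. We only require that the nonlinear operations be nested a bounded number of times.

\begin{Dn}
Let $\cD_0\subset\cF$ consist of the series $c_0+\sum_mc_mz_m$, and let $\cD_{k+1}$ be the closed linear span in $\cF$ of
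\[
\{fg:f,g\in\cD_k\}\cup\{f^n:f\in\cD_k,\ n\ge0\}.
\]
The depth of $f\in\cF$ is the least $k$ such that $f\in\cD_k$, and is infinite if there is no such $k$.
\end{Dn}

Finite depth is our meaning of a closed formula. It includes Feynman--Kac averages of Wick exponentials, contour integrals of resolvents, functions of matrices of a fixed size, and all finite compositions of such expressions; see Proposition \ref{operations}. In commuting letters every series would have depth at most one, by polarization.

\subsection{The results and an outline of the paper}
A step function will mean a function which is almost everywhere constant on each member of a finite partition of its domain into intervals. Our main result is the following.

\begin{Tm}\label{main}
Let $u:[0,T]\to\cH_{-p}$ be Bochner integrable. Assume that $\varphi(u(t))>0$ almost everywhere, for some continuous linear functional $\varphi$ on $\cH_{-p}$. Then the terminal state $X(T)$ of \eqref{system} has finite depth if and only if $u/\varphi(u)$ is a step function. In that case $X(T)$ is a finite product of Wick exponentials of first order elements.
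\end{Tm}

The assumption holds for every system with a drift, that is, with $u(t)=z_1+\sum_{m\ge2}u_m(t)z_m$. It also holds for the free white noise $u(t)=\sum_me_m(t)z_m\in\cH_{-2}$, where $e_1,e_2,\ldots$ are the Hermite functions; see \cite{AJS} for this process. Here $e_1>0$ and $e_2(t)/e_1(t)=\sqrt2\,t$. Thus the free counterpart of the geometric Brownian motion has infinite depth at every positive time.

The method also applies to time-invariant problems. Each equation below has a unique solution in $\cF$, and this solution lies in $\KS$.

\begin{Tm}\label{three}
\begin{enumerate}[(a)]
\item Let $c,a_1,b_1,\ldots,a_n,b_n$ be distinct letters, $n\ge1$. The solution of the Lyapunov equation $X=c+\sum_{j=1}^na_jXb_j$ has finite depth if and only if $n=1$.
\item The solution of $X=1+z_1Xz_2X\cdots z_nX$, $n\ge1$, has finite depth if and only if $n\le2$.
\item Let $(y_n)_{n\in\mathbb Z}$ be distinct letters, and let $(x_j)_{j\ge0}$ solve the Wiener--Hopf equation $x_j=\delta_{j,0}+\sum_{i\ge0}x_iy_{j-i}$. Then $x_0$ has infinite depth.
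\end{enumerate}
\end{Tm}

Equations of type (a) with $n\ge2$ govern the second moments of systems with multiplicative noise. Part (b) is a statement of Abel--Ruffini type. In (c), commuting letters would give the Szeg\H o--Kolmogorov formula
\[
x_0=\exp\Big(-\frac1{2\pi}\int_0^{2\pi}\log\Big(1-\sum_ne^{int}y_n\Big)dt\Big).
\]
For matrices one uses series of products of unbounded length, as in \cite{WM}, and (c) shows that they cannot be summed in finite depth.

Recall that a continuous inverse algebra is a unital locally convex algebra with continuous multiplication, open group of units and continuous inversion.

\begin{Tm}\label{cia}
For $u\in\mathbf L^1([0,T],\C)$ the following are equivalent:
\begin{enumerate}[(a)]
\item For every complete complex continuous inverse algebra $\mathcal A$ and all $a,b\in\mathcal A$, there is a continuous $x:[0,T]\to\mathcal A$ with $x(t)=1+\int_0^tx(s)(a+u(s)b)\,ds$, the integral being a weak one.
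\item $u$ is a step function.
\end{enumerate}
\end{Tm}

The search for formulas for \eqref{chen} goes back at least to Feynman \cite{Feynman} and Magnus \cite{Magnus}, whose expansions are infinite. Wei and Norman \cite{WN} obtain finite products of exponentials when the coefficients generate a finite dimensional Lie algebra. On the negative side, differential Galois theory \cite{PS} works in a fixed dimension and restricts the scalar functions which may occur. It does not exclude, for instance, Airy's integral.

The closest results known to us are the following. Friz, Lyons and Seigal \cite{FLS} proved that the Chen series of a rectifiable path is the exponential of a polynomial only when it is the Chen series of a segment. This concerns one form of formula, but needs no drift. Reutenauer \cite{Re96} proved that inverting a generic $n\times n$ matrix requires $n$ nested inversions, when only finite rational expressions are allowed. Han and Saluta \cite{HS} recently showed that linear differential equations need not be solvable in a complete continuous inverse algebra, in answer to Milnor's regularity question. Theorem \ref{cia} identifies the inputs for which the equation in (a) can fail to be solvable; $u(t)=t$ is one of them.

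We borrow the cascade and feedback realizations of rational series \cite{BR}, the idea of studying a series through the ideals which annihilate it \cite{Re80}, and the use of Capelli polynomials to detect finite rank \cite{Rowen}. Lemma \ref{key} is an analytic counterpart of Martindale's lemma on prime rings \cite{Martindale}.

The paper is organized as follows. Section 2 lists operations which preserve finite depth. In Section 3 we characterize finite depth by realizations and derive identities from them. Theorem \ref{main} is proved in Section 4, and Theorems \ref{three} and \ref{cia} in Section 5.

\section{Operations on series of finite depth}

Since $1\in\cD_k$, the spaces $\cD_k$ increase. For a polynomial $P$ and $f\in\cF$ put $\langle P,f\rangle=\sum_\alpha P_\alpha f_\alpha$. These are all the continuous linear functionals on $\cF$. By the Hahn--Banach theorem, a closed subspace of $\cF$ is the common kernel of a family of them.

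A \emph{linear substitution} sends finitely many letters to finite linear combinations of letters, and all other letters to $0$. It extends to a continuous endomorphism of $\cF$.

\begin{Pn}\label{operations}
\begin{enumerate}[(a)]
\item Limits, sums, integrals, and derivatives with respect to parameters, of elements of $\cD_k$ belong to $\cD_k$ whenever they exist coefficientwise.
\item If $f\in\cD_k$ and $\phi$ is holomorphic near $E[f]$, then $\phi(f)\in\cD_{k+1}$.
\item For every $n$ there is $c_n$ with the following property. If $F$ is an $n\times n$ matrix over $\cD_k$ and $\phi$ is holomorphic near the spectrum of $E[F]$, then the entries of $\phi(F)$ belong to $\cD_{k+c_n}$.
\item Linear substitutions, and the reversal of words, map $\cD_k$ into itself.
\end{enumerate}
\end{Pn}

\begin{proof}
The operations in (a) commute with the functionals $\langle P,\cdot\rangle$. In (b), $\phi(f)$ is a series in the powers of $f-E[f]\in\cD_k$.

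In (c), $\phi(F)$ is defined by Cauchy's integral, so by (a) it suffices to treat the resolvent. We have $(\zeta-F)^{-1}=(I-G)^{-1}(\zeta-E[F])^{-1}$, where $G=(\zeta-E[F])^{-1}(F-E[F])$ has entries in $\cD_k$ and $E[G]=0$. Gaussian elimination inverts $I-G$, all pivots having expectation $1$, with a number of products and inversions which depends only on $n$.

The maps in (d) are continuous, preserve $\cD_0$, and preserve or reverse products. The claim follows by induction on $k$.
\end{proof}

In particular, the transfer functions $D+\zeta C(I-\zeta A)^{-1}B$ of \cite[Section 5]{AS} take values of finite depth whenever the entries of $A,B,C,D$ have finite depth.

\section{Feedback realizations and their identities}

In this section we fix $d$ and work in the algebra $\cF_d$ of series in $z_1,\ldots,z_d$. For a tuple $A=(A_1,\ldots,A_d)$ of complex $n\times n$ matrices, let $L_A=\sum_iz_iA_i$, and let $A^\alpha$ be the word $\alpha$ evaluated at $A$. A series
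\[
f=c(I-L_A)^{-1}b=\sum_\alpha(cA^\alpha b)\,\alpha,
\]
with $c$ a row and $b$ a column, is called \emph{rational}. We say that it is realized by $A$, in dimension $n$.

Let also $g=c'(I-L_{A'})^{-1}b'$. Linear combinations of $f$ and $g$ are realized by $A\oplus A'$. Since $c'L_{A'}(I-L_{A'})^{-1}b'=g-E[g]$, the product $fg$ is realized by
\begin{equation}\label{cascade}
\begin{pmatrix}A_i&bc'A_i'\\0&A_i'\end{pmatrix},
\quad\text{with the row }(c\ \ 0)\text{ and the column }
\begin{pmatrix}E[g]b\\b'\end{pmatrix}.
\end{equation}
Similarly, expanding $(I-L_A-\lambda bcL_A)^{-1}$ in powers of $\lambda\in\C$ shows that
\begin{equation}\label{feedback}
\sum_{j=0}^\infty\lambda^jf(f-E[f])^j\quad\text{is realized by}\quad A_i+\lambda bcA_i .
\end{equation}
Finally, $c_0+\sum_ic_iz_i$ is realized by
\begin{equation}\label{affine}
\begin{pmatrix}0&c_i\\0&0\end{pmatrix},
\quad\text{with the row }(1\ \ 0)\text{ and the column }
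\begin{pmatrix}c_0\\1\end{pmatrix}.
\end{equation}
In particular, the rational series form an algebra which contains the polynomials.

\begin{Dn}
Let $\cR_0$ be the class of zero tuples of all sizes. Let $\cR_{k+1}$ be the class of finite direct sums of tuples $A$ for which there is $A'\in\cR_k$, of the same size as $A$, with $\rank(A_i-A'_i)\le1$ for all $i$. Let $\cT_k$ be the closure in $\cF_d$ of the set of series realized by members of $\cR_k$.
\end{Dn}

Each $\cR_k$ is closed under direct sums, and so $\cT_k$ is a linear space.

\begin{Tm}\label{realization}
A series in $\cF_d$ has finite depth if and only if it belongs to some $\cT_k$. Moreover, $\cD_k\cap\cF_d\subset\cT_{k+1}$.
\end{Tm}

\begin{proof}
Let $\pi$ be the substitution which fixes $z_1,\ldots,z_d$ and sends the other letters to $0$. We show that $\pi(\cD_k)\subset\cT_{k+1}$. For $k=0$ this is \eqref{affine}. For the induction step it suffices to show that $f,g\in\cT_k$ implies $fg,f^n\in\cT_{k+1}$. By continuity we may assume that $f$ and $g$ are realized by members of $\cR_k$. Then $fg\in\cT_{k+1}$ by \eqref{cascade}. By \eqref{feedback} and differentiation in $\lambda$, all the series $f(f-E[f])^j$ belong to $\cT_{k+1}$. Together with $1$ they span the powers of $f$.

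Conversely, $\cT_0=\C$. Suppose that $\cT_k\subset\cD_m$, and let $A_i=A_i'+b_ic_i$ with $A'\in\cR_k$. Let $B$ have the columns $b_i$, let $C$ have the rows $c_i$, and put $Z=\operatorname{diag}(z_1,\ldots,z_d)$ and $S=(I-L_{A'})^{-1}$. Then
\[
c(I-L_A)^{-1}b=cSb+cSB\,(I_d-ZCSB)^{-1}Z\,CSb .
\]
The entries of $cSb$, $cSB$, $CSB$ and $CSb$ belong to $\cD_m$. By Proposition \ref{operations}, the left side belongs to $\cD_{m'}$, where $m'$ depends only on $m$ and $d$. Taking sums and limits gives $\cT_{k+1}\subset\cD_{m'}$.
\end{proof}

For $P\in\cF_d$ and a tuple $A$, put $P[A]=\sum_\alpha P_\alpha\zeta^{|\alpha|}A^\alpha$. This is a matrix over the field $\C((\zeta))$ of formal Laurent series, and $P\mapsto P[A]$ is a homomorphism. Therefore
\[
\cJ_k=\{P\in\cF_d:P[A]=0\text{ for all }A\in\cR_k\}
\]
is a two-sided ideal. It contains the homogeneous components of its elements, and $\cJ_0=\{P:E[P]=0\}$. Since $\langle P,c(I-L_A)^{-1}b\rangle=cP(A)b$ for polynomials $P$,
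\begin{equation}\label{annihilate}
\langle P,f\rangle=0\quad\text{for every polynomial }P\in\cJ_k\text{ and every }f\in\cT_k.
\end{equation}
We pass from $\cJ_k$ to $\cJ_{k+1}$ by means of the Capelli polynomial
\[
C_N(x_1,\ldots,x_N;y_1,\ldots,y_{N-1})
=\sum_{\sigma\in S_N}\sgn(\sigma)\,x_{\sigma(1)}y_1x_{\sigma(2)}\cdots y_{N-1}x_{\sigma(N)}.
\]

\begin{Pn}\label{capelli}
Let $P\in\cJ_k$ be rational, with a realization in dimension $n$, and let $N>(nd)^2$. Then, for all $G_i,H_i\in\cF_d$,
\[
C_N(PG_1P,\ldots,PG_NP;H_1,\ldots,H_{N-1})\in\cJ_{k+1}.
\]
\end{Pn}

\begin{proof}
It suffices to evaluate at a tuple $A$ such that $\rank(A_i-A_i')\le1$ for some $A'\in\cR_k$. If $P=c(I-L_M)^{-1}b$, then, with Kronecker products,
\[
P[A]=(c\otimes I)\Big(I-\zeta\sum_iM_i\otimes A_i\Big)^{-1}(b\otimes I).
\]
The matrix $\sum_iM_i\otimes(A_i-A_i')$ has rank at most $nd$. By the resolvent identity, so has $P[A]=P[A]-P[A']$, over $\C((\zeta))$. The matrices $P[A]\,Y\,P[A]$, with $Y$ arbitrary, thus form a space of dimension at most $(nd)^2$ over this field. Hence the $N$ matrices $(PG_iP)[A]$ are linearly dependent. The claim follows since $C_N$ is multilinear and alternating in its first $N$ arguments.
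\end{proof}

\begin{Cy}\label{nofree}
Let $k\ge0$, and let $Q_1,Q_2\in\cF_d$ be polynomials without constant term. There is a non-zero homogeneous polynomial $R$ of positive degree in two non-commuting variables such that
\[
\langle\alpha R(Q_1,Q_2)\beta,f\rangle=0
\]
for all words $\alpha,\beta$ in $z_1,\ldots,z_d$ and all $f\in\cD_k\cap\cF_d$.
\end{Cy}

\begin{proof}
We construct homogeneous $R_j\ne0$ with $R_j(Q_1,Q_2)\in\cJ_j$. Let $R_0$ be the first variable. Given $R_j$, take $N$ as in Proposition \ref{capelli} for $P=R_j(Q_1,Q_2)$, and distinct words $w_1,\ldots,w_N$ of equal length in the two variables. Put
\[
R_{j+1}=C_N(R_jw_1R_j,\ldots,R_jw_NR_j;1,\ldots,1).
\]
The $R_jw_iR_j$ are linearly independent and homogeneous of the same degree. So their $N$-fold products are linearly independent, and $R_{j+1}\ne0$. By Proposition \ref{capelli}, Theorem \ref{realization} and \eqref{annihilate}, we may take $R=R_{k+1}$.
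\end{proof}

\section{Time-varying systems}

We first treat two letters. In this case the input may be the derivative of any continuous function $U:[0,T]\to\C$. For $0\le s\le t\le T$ define
\begin{equation}\label{dyson}
X(s,t)=\sum_{n=0}^\infty\ \int_{s<r_1<\cdots<r_n<t}
e^{\Delta_0z_2}z_1e^{\Delta_1z_2}\cdots z_1e^{\Delta_nz_2}\,dr_1\cdots dr_n,
\end{equation}
where $\Delta_j=U(r_{j+1})-U(r_j)$, $r_0=s$ and $r_{n+1}=t$. If $U$ is absolutely continuous, then by variation of constants $X(0,t)$ is the solution of \eqref{system} for $u=z_1+U'z_2$.

\begin{Tm}\label{two}
Let $U$ be continuous, and either real valued or absolutely continuous. Then $X(0,T)$ has finite depth if and only if $U$ is piecewise affine, with finitely many pieces.
\end{Tm}

Until the end of its proof, $U$ is as in this theorem and $d=2$. The idea is to represent rational series by Volterra kernels, and to carry out the construction of Proposition \ref{capelli} so that the kernels never vanish.

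For every $\rho>0$, formula \eqref{dyson} gives
\[
\sum_\alpha\rho^{|\alpha|}\sup_{s\le t}|X(s,t)_\alpha|
\le\sum_{n=0}^\infty\frac{(\rho T)^n}{n!}\,e^{2(n+1)\rho\|U\|_\infty}<\infty .
\]
The coefficients of a rational series $P$ grow at most exponentially. Hence
\[
K_P(s,t)=\sum_\alpha P_\alpha X(s,t)_\alpha
\]
is a continuous function on $\{0\le s\le t\le T\}$. Write $P*Q=Pz_1Q$; this is an associative product. By \eqref{dyson}, first for words and then by summation,
\begin{equation}\label{volterra}
K_{P*Q}(s,t)=\int_s^tK_P(s,r)K_Q(r,t)\,dr .
\end{equation}
For $G_{\lambda,\theta}=(1-\lambda z_1-\theta z_2)^{-1}$, the kernel is obtained by setting $z_1=\lambda$ and $z_2=\theta$ in \eqref{dyson}:
\begin{equation}\label{expkernel}
K_{G_{\lambda,\theta}}(s,t)=e^{\lambda(t-s)+\theta(U(t)-U(s))}.
\end{equation}

We shall use Titchmarsh's theorem \cite{Ti} in the following form. If $f,g$ are continuous on $[0,a]$, $a>0$, and $\int_0^\tau f(\sigma)g(\tau-\sigma)\,d\sigma=0$ for $0\le\tau\le a$, then $f$ or $g$ vanishes near $0$.

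\begin{La}\label{local}
Let $0<b\le T$, and suppose that $U$ is not affine on $[0,b]$. There is $\delta\in(0,b)$ with the following property. If $b-\delta<l<b$, and $\kappa\in C[0,b-l]$ satisfies
\[
\int_0^{b-l}\kappa(s)\,e^{\theta(U(s+y)-U(s+x))}\,ds=0
\qquad(\theta\in\C,\ 0\le x\le y\le l),
\]
then $\kappa=0$.
\end{La}

\begin{proof}
A continuous function whose second differences all vanish is affine. So there is $c\in(0,b)$ such that $w(x)=U(x+c)-U(x)$ is not constant on $(0,b-c)$. Taking $y=x+c$ and differentiating in $\theta$, we get
\begin{equation}\label{moments}
\int_0^{b-l}\kappa(s)\,\phi(w(s+x))\,ds=0\qquad(0\le x\le l-c)
\end{equation}
for all polynomials $\phi$. By approximation, \eqref{moments} holds for entire $\phi$, and for all continuous $\phi$ if $U$ is real.

Suppose first that $U$ is absolutely continuous. Choose $x_0\in(0,b-c)$ where $w'(x_0)$ exists and is not zero, and put $v=(w-w(x_0))/w'(x_0)$. Choose $\delta<\min(x_0,b-c-x_0)$ such that
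\[
|v(x)-(x-x_0)|\le\tfrac12|x-x_0|\qquad(|x-x_0|\le\delta).
\]
The entire function $\erf\zeta=\frac2{\sqrt\pi}\int_0^\zeta e^{-\omega^2}d\omega$ is bounded on the two sectors $|\arg(\pm\zeta)|\le\pi/6$, and tends to $\pm1$ at infinity in them. Thus $\erf(nv(x))\to\sgn(x-x_0)$ boundedly for $|x-x_0|\le\delta$. For $s_0\in[0,b-l]$, the point $x=x_0-s_0$ lies in $[0,l-c]$. Passing to the limit in \eqref{moments} gives
\[
\int_0^{b-l}\kappa(s)\sgn(s-s_0)\,ds=0 .
\]
Differentiation in $s_0$ yields $\kappa=0$.

Suppose now that $U$ is real. Choose $0<x_0<x_1<b-c$ with $w(x_0)\ne w(x_1)$, and a continuous $\phi$ such that $\psi=\phi\circ w$ vanishes near $x_0$ but not at $x_1$. Let $x_*=\inf\{x>x_0:\psi(x)\ne0\}$, and choose $\delta<\min(x_*-x_0,b-c-x_*)$. Assume that $\kappa\ne0$, and let $s_*\in(0,\delta)$ be the maximum of its support. For $0\le\tau\le s_*$, the point $x=x_*-s_*+\tau$ lies in $[x_0,l-c]$. Since $\psi=0$ on $[x_0,x_*]$, equation \eqref{moments} becomes
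\[
\int_0^\tau\kappa(s_*-\sigma)\,\psi(x_*+\tau-\sigma)\,d\sigma=0\qquad(0\le\tau\le s_*).
\]
Neither $\kappa(s_*-\cdot)$ nor $\psi(x_*+\cdot)$ vanishes near $0$. This contradicts Titchmarsh's theorem.
\end{proof}

Let $\cN$ be the linear space of rational series $P$ such that $K_P=0$ on $\{0\le s\le t\le\varepsilon\}$ for some $\varepsilon>0$. Let $\cG$ be the space of germs at $0$ of continuous functions on $[0,T]$. Rational series act on $\cG$ by
\[
(\xi\cdot P)(t)=\int_0^t\xi(s)K_P(s,t)\,ds .
\]
By \eqref{volterra}, $(\xi\cdot P)\cdot Q=\xi\cdot(P*Q)$. The elements of $\cN$ act as zero.

\begin{La}\label{key}
Suppose that $U$ is affine on no interval $[0,\varepsilon]$. Let $Q_1,\ldots,Q_n$ be rational series, linearly independent modulo $\cN$, and let $\xi_1,\ldots,\xi_n\in\cG$ be not all zero. Then there is a rational $H$ such that $\sum_i\xi_i\cdot H\cdot Q_i\ne0$.
\end{La}

\begin{proof}
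Expanding the $\xi_i$ in a basis of their span and regrouping, we may assume instead that the $\xi_i$ are linearly independent and that $Q_1\notin\cN$. Fix representatives of the germs. For $\omega=(\lambda_1,\lambda_2,\lambda_3,\theta)\in\C^4$ put
\[
H_\omega=G_{\lambda_1,0}*G_{\lambda_2,\theta}*G_{\lambda_3,0},\qquad
F_\omega=\sum_i\xi_i\cdot H_\omega\cdot Q_i .
\]
Suppose that every $F_\omega$ has zero germ. The closed sets $\{\omega:F_\omega=0\text{ on }[0,T/m]\}$, $m\in\mathbb N$, then cover $\C^4$, and by Baire's theorem one of them has an interior point. Since $F_\omega(t)$ is entire in $\omega$, there is $\varepsilon>0$ such that $F_\omega=0$ on $[0,\varepsilon]$ for all $\omega$.

As $Q_1\notin\cN$, we can fix $t\in(0,\varepsilon]$ such that the functions $\eta_i(r)=K_{Q_i}(r,t)$, $0\le r\le t$, are not all zero. Let $b>0$ be the maximum of the union of their supports, and put $\kappa(s,r)=\sum_i\xi_i(s)\eta_i(r)$. By \eqref{volterra} and \eqref{expkernel},
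\[
0=F_\omega(t)=\int_{0<x<y<l<b}e^{\lambda_1x+\lambda_2(y-x)+\lambda_3(l-y)}\,I_\theta(x,y,l)\,dx\,dy\,dl,
\]
where
\[
I_\theta(x,y,l)=\int_0^{b-l}\kappa(s,s+l)\,e^{\theta(U(s+y)-U(s+x))}\,ds .
\]
By uniqueness of the Laplace transform and continuity, $I_\theta(x,y,l)=0$ for all $\theta$ and all $0\le x\le y\le l\le b$. Lemma \ref{local} now gives $\delta>0$ such that
\[
\kappa(s,r)=0\qquad(0\le s<\delta/2,\quad b-\delta/2<r<b).
\]
The $\xi_i$ are linearly independent on $[0,\delta/2)$, because their germs are. So all the $\eta_i$ vanish on $(b-\delta/2,b)$, contrary to the definition of $b$.
\end{proof}

\begin{Pn}\label{survive}
Suppose that $U$ is affine on no interval $[0,\varepsilon]$. Then every $\cJ_k$ contains a rational series which is not in $\cN$.
\end{Pn}

\begin{proof}
For $k=0$ take $z_1$, whose kernel is $t-s$. Let $P\in\cJ_k$ be rational, $P\notin\cN$, and let $N$ be as in Proposition \ref{capelli}. Denote by $\mathbf 1$ the germ of the constant function $1$.

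Repeated use of Lemma \ref{key} with $n=1$ gives rational $H_0',\ldots,H_N'$ such that $\mathbf 1\cdot H_0'\cdot P\cdot H_1'\cdot P\cdots H_N'\cdot P\ne0$. Hence none of the series
\[
Q_j=P*H_1'*P*\cdots*H_j'*P,\qquad 1\le j\le N,
\]
is in $\cN$. Each of them has the form $PG_jP$.

The $Q_j$ are linearly independent modulo $\cN$. Otherwise, let $j$ be the least index which occurs in a relation. Then $Q_j-Q_j*Q\in\cN$ for some rational $Q$. For small $\varepsilon$, the maximum $\mu$ of $|K_{Q_j}|$ on $\{0\le s\le t\le\varepsilon\}$ then satisfies $\mu\le\varepsilon\|K_Q\|_\infty\,\mu$, by \eqref{volterra}. This forces $Q_j\in\cN$, a contradiction.

We now choose rational $H_1,\ldots,H_N$ successively, so that the germs
\[
\chi_n=\sum_{\sigma\in S_n}\sgn(\sigma)\,\mathbf 1\cdot H_1\cdot Q_{\sigma(1)}\cdots H_n\cdot Q_{\sigma(n)}
\]
are not zero; here $\chi_0=\mathbf 1$. Grouping the terms according to $\sigma(n)$ gives $\chi_n=\sum_{i\le n}\xi_i\cdot H_n\cdot Q_i$, where the $\xi_i$ do not involve $H_n$ and $\xi_n=\chi_{n-1}\ne0$. So Lemma \ref{key} provides $H_n$.

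The rational series
\[
P'=C_N(Q_1,\ldots,Q_N;z_1H_2z_1,\ldots,z_1H_Nz_1)
\]
belongs to $\cJ_{k+1}$ by Proposition \ref{capelli}. It is not in $\cN$, since $\mathbf 1\cdot H_1\cdot P'=\chi_N\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
If $U$ is piecewise affine, then $X(0,T)$ is a finite product of exponentials of elements of $\cD_0$, and has finite depth.

Suppose that $U$ is not piecewise affine. By compactness, there is either $t_0<T$ such that $U$ is affine on no interval $[t_0,t_0+\varepsilon]$, or $t_0>0$ such that $U$ is affine on no interval $[t_0-\varepsilon,t_0]$. Replacing $U(t)$ by $-U(T-t)$ reverses the words in $X(0,T)$. So by Proposition \ref{operations}(d) we may assume the first case.

Assume that $X(0,T)$ has finite depth. By Theorem \ref{realization} it lies in some $\cT_k$. Applying \eqref{annihilate} to homogeneous components and summing, we get $K_Q(0,T)=0$ for every rational $Q\in\cJ_k$. If $P\in\cJ_k$ is rational, this applies to $Q=G_{\lambda,0}*P*G_{\mu,0}$, and gives
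\[
\int_{0<s<t<T}e^{\lambda s}K_P(s,t)\,e^{\mu(T-t)}\,ds\,dt=0\qquad(\lambda,\mu\in\C).
\]
Hence $K_P=0$ for every rational $P\in\cJ_k$. This contradicts Proposition \ref{survive} applied to $U(t_0+\cdot)$, whose kernels are $K_P(t_0+s,t_0+t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The function $\tau(t)=\int_0^t\varphi(u(s))\,ds$ is absolutely continuous, and so is its inverse, since $\tau'>0$ almost everywhere. Taking $\tau$ as the new time replaces $u$ by $(u/\varphi(u))\circ\tau^{-1}$ and leaves the terminal value of \eqref{chen} unchanged. We may therefore assume that $\varphi(u)=1$. If $u$ is a step function, then $X(T)$ is a finite product of exponentials, as claimed.

Suppose that $u$ is not a step function. By compactness there is a decreasing sequence of intervals $I_n$, with a common endpoint and lengths tending to $0$, on none of which $u$ is almost everywhere constant. The continuous functionals $\psi$ such that $\psi(u)$ is almost everywhere constant on $I_n$ form a proper closed subspace of the dual of $\cH_{-p}$. By Baire's theorem some $\psi$ lies in none of these subspaces. Then $\psi(u)$ is not a step function.

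Let $\vartheta_n$ be the linear substitution which sends $z_m$ to $\varphi(z_m)z_1+\psi(z_m)z_2$ for $m\le n$, and to $0$ for $m>n$. Then $\vartheta_n(X(T))$ is the series \eqref{chen} for the input $\vartheta_n(u)$. By dominated convergence, $\vartheta_n(u)\to z_1+\psi(u)z_2$ in $\mathbf L^1$. So $\vartheta_n(X(T))$ converges coefficientwise to the series $X(0,T)$ associated with $U(t)=\int_0^t\psi(u(s))\,ds$. If $X(T)$ were in $\cD_k$, this limit would be in $\cD_k$ by Proposition \ref{operations}, contrary to Theorem \ref{two}.
\end{proof}

\begin{Rk}
When $U$ is a path of a classical Brownian motion, \eqref{dyson} is the solution of the Stratonovich equation $dX=X(z_1\,dt+z_2\circ dU)$; see \cite{Su}. By Theorem \ref{two}, it almost surely has infinite depth at all positive times.
\end{Rk}

\begin{Rk}
A formula for the solution of $Y'=Y(A+u(t)B)$, $Y(0)=I$, might make no sense near scalar coefficients. It could contain $(AB-BA)^{-1}$, or a spectral projection. This gives no further freedom. Suppose that a formula built from the operations of Proposition \ref{operations}(a)--(c) and matrix products is defined at $(A+z_1I,B+z_2I)$ for some complex matrices $A,B$. Its value has entries of finite depth. The true solution for these coefficients is $Y(T)X(0,T)$, with $U'=u$, since complex matrices commute with the letters. As $Y(T)$ is invertible, the two can agree only if $u$ is a step function.
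\end{Rk}

\section{Further applications to linear systems}

We begin with the equations of Theorem \ref{three}. Each of them determines the coefficients of its solution by induction on the length of words. These coefficients turn out to be $0$ or $1$, so the solutions belong to $\Gamma(\cH_{-2})$. For a string $w=i_1\cdots i_m$ of indices and elements $q_i$, we write $q_w=q_{i_1}\cdots q_{i_m}$ and $\widetilde w=i_m\cdots i_1$. The coefficients of a polynomial $R$ in two variables are denoted by $R_w$, where $w$ runs over the strings in $\{1,2\}$.

\begin{proof}[Proof of Theorem \ref{three}]
(a) The solution is $X=\sum_wa_w\,c\,b_{\widetilde w}$, summed over all strings in $\{1,\ldots,n\}$. For $n=1$ it is $\sum_ma_1^mcb_1^m\in\cD_3$. For $n\ge2$, every $R$ satisfies $\langle R(a_1,a_2)\,c\,b_{\widetilde w},X\rangle=R_w$. By Corollary \ref{nofree}, $X$ has infinite depth.

(b) Read words from left to right, keeping a stack of integers. The letter $z_1$ pushes $1$. The letter $z_j$, $j>1$, may be read only if the top of the stack is $j-1$, and replaces it by $j$. A top equal to $n$ is removed at once. A non-empty word occurring in $X$ has the form $z_1\alpha_1\cdots z_n\alpha_n$, where the $\alpha_j$ occur in $X$. By induction, it can be read starting from any stack, never alters the original entries, and ends with the original stack. The displayed letters $z_1,\ldots,z_n$ are those which act on the first entry pushed. So the decomposition is unique, and the coefficients of $X$ are $0$ or $1$.

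For $n=1$, $X=(1-z_1)^{-1}$. For $n=2$, regard $z_1,z_2$ as the steps $+1,-1$ of a walk from $0$. Then $X$ is the sum of the non-negative walks which end at $0$. Let $W_j$ be the sum of all walks which end at $j$. It is the coefficient of $\zeta^j$ in $\sum_m(\zeta z_1+\zeta^{-1}z_2)^m$, so $W_j\in\cD_1$. Cutting a walk at its first visit to $-1$ gives $W_{-1}=Xz_2W_0$. Therefore
\[
X=(1-z_1W_{-1}W_0^{-1})^{-1},
\]
which has finite depth.

For $n\ge3$, put $q_1=z_1$, $q_2=z_1z_2$, $r_1=z_2\cdots z_n$ and $r_2=z_3\cdots z_n$. Let $v,w$ be strings in $\{1,2\}$ of equal length. The word $q_wr_{\widetilde w}$ occurs in $X$, by induction on the length of $w$. On the other hand, reading $q_v$ from the empty stack leaves the stack $v$, while $r_i$ can be read only if the top is $i$, and removes it. So $q_vr_{\widetilde w}$ does not occur in $X$ if $v\ne w$. Hence $\langle R(q_1,q_2)r_{\widetilde w},X\rangle=R_w$ when $R$ is homogeneous and $w$ has length $\deg R$. By Corollary \ref{nofree}, $X$ has infinite depth.

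(c) The series $x_j$ is the sum of the words $y_{n_1}\cdots y_{n_m}$ such that all partial sums $n_1+\cdots+n_\nu$ are non-negative and the total is $j$. Assume that $x_0\in\cD_k$. Take $R$ from Corollary \ref{nofree} with $d=4$, $Q_1=z_1$ and $Q_2=z_2$. Let $m=\deg R$, and fix a string with $R_{i_1\cdots i_m}\ne0$.

For signs $\epsilon_1,\ldots,\epsilon_{m-1}\in\{\pm1\}$ and $\epsilon_m=1$, put
\[
h_0=2^{m+1},\qquad h_j=\epsilon_j2^j,\qquad n_j=h_j-h_{j-1}\qquad(1\le j\le m).
\]
For $\tau_1,\ldots,\tau_m\in\C$, consider the linear substitution
\[
\vartheta(y_n)=\sum_{j:\,n_j=n}\tau_jz_{i_j}+\delta_{n,h_0}z_3+\delta_{n,-h_m}z_4,
\]
any other letter being sent to $0$. Then $\vartheta(x_0)\in\cD_k\cap\cF_4$, so $\langle z_3R(z_1,z_2)z_4,\vartheta(x_0)\rangle=0$. The coefficient of $\tau_1\cdots\tau_m$ in this identity is
\begin{equation}\label{wh}
\sum_{\sigma\in S_m}R_{i_{\sigma(1)}\cdots i_{\sigma(m)}}\,\chi_\sigma(\epsilon)=0 .
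\end{equation}
Here $\chi_\sigma(\epsilon)=1$ if $h_I=h_0+\sum_{j\in I}n_j$ is non-negative for each of the $m$ initial segments $I=\{\sigma(1),\ldots,\sigma(\nu)\}$, and $\chi_\sigma(\epsilon)=0$ otherwise.

The number $h_I$ is a combination of $h_0,\ldots,h_m$ with coefficients $0,\pm1$, and has the sign of its term of largest modulus. So it is positive if $1\notin I$, and has the sign $\epsilon_{\max I}$ if $1\in I$. Consequently $\chi_\sigma$ can depend on all of $\epsilon_1,\ldots,\epsilon_{m-1}$ only if the initial segments of $\sigma$ have the $m$ distinct maxima $1,\ldots,m$, that is, only if $\sigma$ is the identity. For the identity, $\chi_\sigma(\epsilon)=1$ exactly when all the signs are $+1$. Multiplying \eqref{wh} by $\epsilon_1\cdots\epsilon_{m-1}$ and summing over the signs gives $R_{i_1\cdots i_m}=0$, a contradiction.
\end{proof}

\begin{Rk}
Let $A$ be an $N\times N$ matrix of distinct letters. The $(1,N)$ entry of $(I-A)^{-1}$ has finite depth, and linear substitutions turn it into any word of length $N-1$ in $z_1,z_2$. By Corollary \ref{nofree}, its depth tends to infinity with $N$. Thus the unboundedness in Reutenauer's theorem \cite{Re96} persists when power series and integrals are allowed.
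\end{Rk}

We turn to Theorem \ref{cia}. Let $\cE_k=\cD_k\cap\Gamma(\cH_{-k})$, a closed subspace of $\Gamma(\cH_{-k})$. The union $\cE=\bigcup_k\cE_k$ is the set of distributions of finite depth. We give it the locally convex inductive limit topology.

\begin{Pn}
$\cE$ is a complete continuous inverse algebra.
\end{Pn}

\begin{proof}
The inclusions $\cE_k\to\cE_{k+2}$ are Hilbert--Schmidt, since $B_2<\infty$. An inductive limit of a sequence of Banach spaces with compact inclusions is complete, and a subset of it is open if and only if its intersection with each of the spaces is open \cite{Floret}. This applies to $\cE$ and to $\cE\times\cE$. By \eqref{vage}, the product is continuous from $\cE_k\times\cE_k$ to $\cE_{k+2}$. Hence it is continuous on $\cE\times\cE$.

Invertible elements have non-zero expectation, and the set $\{f:E[f]\ne0\}$ is open. It remains to show that inversion maps each of the sets
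\[
\{f\in\cE_k:\|f\|_k<\rho,\ |E[f]|>1/\rho\}
\]
continuously into $\cE$. For $f$ in this set, $g=1-f/E[f]$ has no constant term. So $\|g\|_q\le2^{-(q-k)/2}\rho^2$ for $q\ge k$. Fix $q$ such that this bound is at most $1/(2B_2)$. By \eqref{vage}, the series $f^{-1}=E[f]^{-1}\sum_ng^n$ converges in $\cE_{q+2}$, uniformly in $f$, and its terms are continuous in $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cia}]
In a complete complex continuous inverse algebra, the exponential series converges and $t\mapsto\exp(ta)$ solves $x'=xa$ \cite[Theorem 5.6]{Gl}. So (b) implies (a). Conversely, apply (a) with $\mathcal A=\cE$, $a=z_1$ and $b=z_2$. The coefficients are continuous functionals on $\cE$, so $x$ is the series \eqref{chen} for the input $z_1+u(t)z_2$. Since $x(T)\in\cE$ has finite depth, $u$ is a step function by Theorem \ref{main}.
\end{proof}

We close with what is not settled here. Some assumption is needed in Theorem \ref{main}, since any input followed by its negative, run backwards, gives $X(T)=1$. We do not know whether, for an arbitrary real integrable input without drift, a terminal state of finite depth must be a finite product of exponentials of first order elements. We have also not determined the rate at which the depth of a generic system grows with the dimension of its state space.

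\begin{thebibliography}{99}

\bibitem{AJS} D. Alpay, P. Jorgensen and G. Salomon, On free stochastic processes and their derivatives, \emph{Stochastic Process. Appl.} 124 (2014); arXiv:1311.3239.

\bibitem{AS} D. Alpay and G. Salomon, Non-commutative stochastic distributions and applications to linear systems theory, \emph{Stochastic Process. Appl.} 123 (2013); arXiv:1209.4580.

\bibitem{BR} J. Berstel and C. Reutenauer, \emph{Noncommutative rational series with applications}, Cambridge University Press, 2011.

\bibitem{Chen} K.-T. Chen, Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula, \emph{Ann. of Math.} 65 (1957), 163--178.

\bibitem{Feynman} R. P. Feynman, An operator calculus having applications in quantum electrodynamics, \emph{Phys. Rev.} 84 (1951), 108--128.

\bibitem{Fliess} M. Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, \emph{Bull. Soc. Math. France} 109 (1981), 3--40.

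\bibitem{Floret} K. Floret, Lokalkonvexe Sequenzen mit kompakten Abbildungen, \emph{J. Reine Angew. Math.} 247 (1971), 155--195.

\bibitem{FLS} P. K. Friz, T. Lyons and A. Seigal, Rectifiable paths with polynomial log-signature are straight lines, \emph{Bull. Lond. Math. Soc.} 56 (2024).

\bibitem{Gl} H. Gl\"ockner, Algebras whose groups of units are Lie groups, \emph{Studia Math.} 153 (2002), 147--177.

\bibitem{HS} Z. Han and F. Saluta, Completeness of the model space does not force regularity for infinite-dimensional Lie groups, preprint, 2026; arXiv:2607.28557.

\bibitem{HOUZ} H. Holden, B. {\O}ksendal, J. Ub{\o}e and T. Zhang, \emph{Stochastic partial differential equations}, Birkh\"auser, 1996.

\bibitem{Magnus} W. Magnus, On the exponential solution of differential equations for a linear operator, \emph{Comm. Pure Appl. Math.} 7 (1954), 649--673.

\bibitem{Martindale} W. S. Martindale III, Prime rings satisfying a generalized polynomial identity, \emph{J. Algebra} 12 (1969), 576--584.

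\bibitem{PS} M. van der Put and M. F. Singer, \emph{Galois theory of linear differential equations}, Springer, 2003.

\bibitem{Re80} C. Reutenauer, S\'eries formelles et alg\`ebres syntactiques, \emph{J. Algebra} 66 (1980), 448--483.

\bibitem{Re96} C. Reutenauer, Inversion height in free fields, \emph{Selecta Math. (N.S.)} 2 (1996), 93--109.

\bibitem{Rowen} L. H. Rowen, \emph{Polynomial identities in ring theory}, Academic Press, 1980.

\bibitem{Su} H. J. Sussmann, On the gap between deterministic and stochastic ordinary differential equations, \emph{Ann. Probab.} 6 (1978), 19--41.

\bibitem{Ti} E. C. Titchmarsh, The zeros of certain integral functions, \emph{Proc. London Math. Soc. (2)} 25 (1926), 283--302.

\bibitem{WN} J. Wei and E. Norman, On global representations of the solutions of linear differential equations as a product of exponentials, \emph{Proc. Amer. Math. Soc.} 15 (1964), 327--334.

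\bibitem{WM} N. Wiener and P. Masani, The prediction theory of multivariate stochastic processes, II, \emph{Acta Math.} 99 (1958), 93--137.

\end{thebibliography}

\end{document}
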